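# On the optimal parameters in the accelerated modulus-based SOR method for horizontal linear complementarity problems with symmetric matrices

Claude

*Autonomous unpublished manuscript*

**Abstract:** Young's theory of over-relaxation is extended to the horizontal linear complementarity problem $Az-Bw=q$. We study the accelerated modulus-based SOR (**AMSOR**) method, with one relaxation parameter for each matrix. Let $A,B$ be symmetric, with unit diagonals and a common consistent ordering, and let their Jacobi matrices have norms at most $\rho_A,\rho_B\in(0,1)$. For commuting pairs, and more generally under a monotonicity condition, we find the unique worst-case optimal parameters in closed form. They give convergence from every initial vector with factor $\sigma^2$ per sweep, where
$$\sigma=\frac{\sqrt{\kappa_A\kappa_B}-1}{\sqrt{\kappa_A\kappa_B}+1},\qquad \kappa_i=\frac{1+\rho_i}{1-\rho_i}\quad(i=A,B).$$
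A red-black sweep takes two rounds of matrix-vector products, and no deterministic method based on such products has a worst-case factor below $\sigma$ per round. For commuting pairs and $\rho_A,\rho_B\ge1/3$, we determine exactly which parameters in $(0,2)^2$ guarantee convergence. Finally, for arbitrary symmetric strictly diagonally dominant pairs with positive diagonals and dominance ratios $\rho_A,\rho_B$, a nested method needs $\sqrt{\kappa_A\kappa_B}$ rounds up to logarithmic factors. This order is optimal among local methods when $\rho_A,\rho_B\ge1/2$.

**Keywords:** Horizontal linear complementarity problems; Modulus-based over-relaxation; Optimal parameters; Convergence factor; Lower bounds.

**AMS subject classifications (2010):** 65F10, 90C33

## 1 Introduction

For $A,B\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the horizontal linear complementarity problem HLCP$(A,B,q)$ asks for vectors $z,w$ with
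$$Az-Bw=q,\quad z\ge0,\quad w\ge0,\quad z^Tw=0. \tag{1}$$
A pair satisfying the last three conditions is called complementary. The case $B=I$ is the linear complementarity problem (LCP), whose theory and applications are described in [1].

Modulus-based splitting methods for the LCP were introduced by Bai [2] and accelerated by Zheng and Yin [3]. Their parameters were studied for $H_+$-matrices in [4, 5]; see [6] for a recent review. For problem (1), Mezzadri and Galligani developed projected splitting methods [7] and modulus-based methods [8], and Zheng and Vong [9] weakened the convergence conditions. Our starting point is the paper of Wang [10], which derives sufficient ranges for separate relaxation parameters attached to $A$ and $B$. It finds the best values by experiment and observes that the ranges are not necessary. This leaves open which parameters converge, which are best, and how much over-relaxation can gain.

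For consistently ordered positive definite linear systems, these questions were answered by Young [11]. For the symmetric positive definite LCP, Cryer [12] proved convergence of projected SOR and related its asymptotic rate to linear SOR on the final support. If $A,B$ are commuting symmetric positive definite matrices, then (1) is a convex quadratic program with Hessian $B^{-1}A$. The optimally shifted modulus method [13] and accelerated proximal methods (see [14]) then gain a square root of the condition number, but each step needs a linear solve. We know of no earlier determination of the optimal global rate of relaxation when both matrices are non-diagonal.

We answer the three questions for classes of symmetric pairs. The optimal parameters add up to 2, so the worse conditioned matrix is over-relaxed and the other is under-relaxed. The resulting cost is the geometric mean of $\kappa_A$ and $\kappa_B$. Thus Young's square-root gain survives in full when one matrix is diagonal, and in the worst case it disappears when the two are equally ill conditioned. Our convergence theorems concern the accelerated form of the method, which differs from that of [10] in one term.

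The convergence proofs use tools from control theory: the small-gain argument, the multipliers of Zames and Falb [15] and of Willems and Brockett [16], and the continuation argument of Megretski and Rantzer [17]. Such tools were applied to optimization algorithms in [18]. The adversary argument in Theorem 3.3 follows Nemirovsky [19].

Section 2 describes the method and the matrix class. Section 3 contains the results and their proofs. Section 4 evaluates the parameters for two test problems of [10], and Section 5 concludes.

## 2 The AMSOR iterative method

Write $A=D_A-L_A-U_A$, with $D_A$ diagonal and $L_A,U_A$ strictly lower and strictly upper triangular, and similarly for $B$. Both diagonals are assumed positive. We put $x_+=\max(x,0)$ and $x_-=\min(x,0)$, and $\|\cdot\|$ is the Euclidean norm. For $\alpha_A,\alpha_B\in(0,2)$, the SOR splittings are
$$M_A=D_A/\alpha_A-L_A,\quad N_A=M_A-A,\qquad M_B=D_B/\alpha_B-L_B,\quad N_B=M_B-B.$$
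Let $z=(|y|+y)/\gamma$ and $w=\Omega(|y|-y)/\gamma$, where $\gamma>0$ and $\Omega$ is a positive diagonal matrix. The modulus-based SOR method of [8, 10] is
$$(M_A+M_B\Omega)y^{(k+1)}=(N_A+N_B\Omega)y^{(k)}+(M_B\Omega-M_A)|y^{(k)}|+(N_A-N_B\Omega)|y^{(k)}|+\gamma q.$$

Following the idea of [3], we evaluate $(M_B\Omega-M_A)|y|$ at the new iterate. For $\Omega=(\alpha_B/\alpha_A)D_AD_B^{-1}$, its coefficient is strictly lower triangular, so the step remains explicit. In the original variables it reads
$$M_Az^{(k+1)}-M_Bw^{(k+1)}=N_Az^{(k)}-N_Bw^{(k)}+q,$$
which is also a projected splitting of the type in [7]. It is convenient to use the variable $x=D_Az/\alpha_A-D_Bw/\alpha_B$, so that
$$z=\alpha_AD_A^{-1}x_+,\qquad w=-\alpha_BD_B^{-1}x_-. \tag{2}$$

**Algorithm 2.1 (AMSOR)** *Choose $x^{(0)}$. In each sweep, for $i=1,\dots,n$, replace $x_i$ by $x_i-(Az-Bw-q)_i$ and immediately update $z_i,w_i$ by (2).*

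For a positive diagonal matrix $W$, replacing $(A,B,q)$ by $(WAD_A^{-1}W^{-1},\,WBD_B^{-1}W^{-1},\,Wq)$ only replaces $x$ by $Wx$. Until Theorem 3.4 we therefore assume unit diagonals and write
$$A=I-J_A,\qquad B=I-J_B.$$

A symmetric pair is *consistently ordered* if there are levels $\ell_i\in\{0,\dots,\ell\}$ such that $\ell_j=\ell_i+1$ whenever $i<j$ and $(a_{ij},b_{ij})\ne(0,0)$. Red-black ordering is the case $\ell=1$. Without such an ordering, we use the following analogue of the second-order Richardson method [20].

**Algorithm 2.2** *Choose $x^{(-1)}=x^{(0)}$, and for $k\ge0$ compute*
$$x^{(k+1)}=(1-\alpha_A)x_+^{(k-1)}+(1-\alpha_B)x_-^{(k-1)}+\alpha_AJ_Ax_+^{(k)}+\alpha_BJ_Bx_-^{(k)}+q.$$

For $\rho_A,\rho_B\in[0,1)$, not both zero, let $\mathcal K(\rho_A,\rho_B)$ be the class of symmetric pairs with $\|J_A\|\le\rho_A$, $\|J_B\|\le\rho_B$ and
$$y^T(\rho_AI\mp J_A)(\rho_BI\mp J_B)y\ge0\qquad(y\in\mathbb R^n), \tag{3}$$
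for the upper signs and for the lower signs. Condition (3) is automatic when $A$ and $B$ commute, in particular when $B=I$.

Expanding $A=(1-\rho_A)I+(\rho_AI-J_A)$, and likewise $B$, shows that $AB+BA$ is positive definite on this class. Hence $B^{-1}A$ has a positive definite symmetric part, and (1) has a unique solution $(z^*,w^*)$ by the standard theorem on positive definite LCPs [1].

Conversely, consider a consistently ordered symmetric pair for which $A$, $B$ and $AB+BA$ are positive definite. It belongs to $\mathcal K(\rho_A,\rho_B)$ for $\rho_A,\rho_B$ close to 1. This follows by continuity, since conjugation by $\operatorname{diag}((-1)^{\ell_i})$ changes the signs of both Jacobi matrices.

Some joint condition on $A$ and $B$ is unavoidable. Take symmetric tridiagonal $J_A,J_B$ of order 3 with superdiagonals $(0.8,0.5)$ and $(0,0.72)$. Both $A$ and $B$ are positive definite. However, the first two columns of $A$ and the last column of $B$ are linearly dependent, so uniqueness fails for some $q$.

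## 3 Main Results

Both algorithms lead to the same error recursion. Let $x^*=z^*/\alpha_A-w^*/\alpha_B$. To a vector $e$ we associate
$$u=(x^*+e)_+-x^*_+,\qquad v=e-u.$$
Both $u_i$ and $v_i$ are nondecreasing functions of $e_i$ that vanish at zero. In particular, $u_iv_i\ge0$ and $|u_i|+|v_i|=|e_i|$. The recursion is
$$e^s=(1-\alpha_A)u^{s-2}+(1-\alpha_B)v^{s-2}+\alpha_AJ_Au^{s-1}+\alpha_BJ_Bv^{s-1}+f^s, \tag{4}$$
with $e^s=0$ for $s<0$.

**Lemma 3.1** *Let $(A,B)\in\mathcal K(\rho_A,\rho_B)$ and $E_0=\|x^{(0)}-x^*\|$.*

*(1) For Algorithm 2.1 and a consistent ordering, put $e_i^s=x_i^{(k)}-x_i^*$ if $s=2k+\ell_i$ with $k\ge0$, and $e_i^s=0$ otherwise. Then (4) holds with $f^s=0$ for $s>\ell$ and*
$$\Big(\sum_s\|f^s\|^2\Big)^{1/2}\le(1+\alpha_A+\alpha_B)E_0.$$

*(2) For Algorithm 2.2, put $e^s=x^{(s-1)}-x^*$ for $s\ge0$. Then (4) holds with $\|f^0\|=E_0$, $\|f^1\|\le(1+\alpha_A+\alpha_B)E_0$, and $f^s=0$ for $s>1$.*

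**Proof:** The update of component $i$ at time $s=2k+\ell_i$, $k\ge1$, uses its own value at time $s-2$. It uses neighbours $j<i$ from sweep $k$ and neighbours $j>i$ from sweep $k-1$, and all of these have time $s-1$. So $f_i^s=0$. If $s<\ell_i$ or $s-\ell_i$ is odd, all terms in row $i$ vanish.

At $s=\ell_i$, the value $f_i^s$ is the $i$th component of $e-\alpha_AL_Au-\alpha_BL_Bv$, where $e=x^{(0)}-x^*$. The matrix $L_A$ maps each level to the next by a submatrix of $J_A$, so $\|L_A\|\le1$. The same holds for $L_B$, which proves (1). Part (2) follows by subtracting the fixed-point equation. ■

The necessity arguments use the commuting test pairs
$$J_A=\theta\rho_A\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad J_B=-\theta\rho_B\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad 0\le\theta\le1. \tag{5}$$
By the choice of $q$, we can give $x^*$ the sign pattern $(+,+)$, $(-,-)$ or $(+,-)$. Near $x^*$, a sweep then acts linearly on the error. Its characteristic polynomial is, respectively, $p_A$, $p_B$ or $p$, where
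$$\begin{aligned}p_i(\lambda)&=(\lambda+\alpha_i-1)^2-\theta^2\alpha_i^2\rho_i^2\lambda\qquad(i=A,B),\\ p(\lambda)&=(\lambda+\alpha_A-1)(\lambda+\alpha_B-1)+\theta^2\alpha_A\alpha_B\rho_A\rho_B\lambda.\end{aligned} \tag{6}$$

We first determine the convergence domain. Put $\delta_i=2/\alpha_i-1$ and $Z=\rho_A\delta_B+\rho_B\delta_A$.

**Theorem 3.1** *Let $\rho_A,\rho_B\in(0,1)$ and $\alpha_A,\alpha_B\in(0,2)$. Suppose that $\min(\rho_A,\rho_B)\ge1/3$, or that $|\rho_A-\rho_B|\le Z$. Algorithm 2.1 converges for all commuting, consistently ordered pairs in $\mathcal K(\rho_A,\rho_B)$, all $q$ and all $x^{(0)}$ if and only if*
$$(2-\alpha_A)(2-\alpha_B)>\alpha_A\alpha_B\rho_A\rho_B. \tag{7}$$
*In that case the convergence is linear, with constants depending only on $\alpha_A,\alpha_B,\rho_A,\rho_B$.*

**Proof:** If (7) fails, then $p(-1)=0$ for some $\theta\in(0,1]$. A small eigenvector gives an orbit of period two.

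Now assume (7), which says that $\delta_A\delta_B>\rho_A\rho_B$. Then $Z>2\rho_A\rho_B$. If both radii are at least $1/3$, then $|1/\rho_A-1/\rho_B|\le2$. Under either hypothesis, therefore,
$$\omega:=(\rho_A-\rho_B)/Z\in[-1,1].$$

Firstly, we prove a scalar inequality. For $|\mu|\le\rho_A$, $|\nu|\le\rho_B$ and $c=\cos t$, put
$$g_A=c-\mu-\mathrm i\delta_A\sin t,\qquad g_B=c-\nu-\mathrm i\delta_B\sin t,\qquad m_0=\sin t\,(\sin t+\mathrm i\omega c).$$
Multiplying out gives $\operatorname{Re}(m_0g_A\bar g_B)=\Phi\sin^2t$, where
$$\Phi=Hc^2+\delta_A\delta_B\sin^2t+\mu\nu-Kc\Big(\frac\mu{\rho_A}+\frac\nu{\rho_B}\Big),$$
$$H=\frac{\rho_A\delta_A+\rho_B\delta_B}{Z},\qquad K=\frac{\rho_A\rho_B(\delta_A+\delta_B)}{Z}.$$
We have $H>\rho_A\rho_B$ because $\rho_A,\rho_B<1$. Moreover,
$$\rho_A\rho_BH-K^2=\rho_A\rho_B\delta_A\delta_B(\rho_A-\rho_B)^2/Z^2\ge0.$$
At $(\mu,\nu)=\pm(\rho_A,-\rho_B)$,
$$\Phi=Hc^2+\delta_A\delta_B\sin^2t-\rho_A\rho_B>0.$$
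At $(\mu,\nu)=\pm(\rho_A,\rho_B)$,
$$\Phi\ge\big(\sqrt H|c|-\sqrt{\rho_A\rho_B}\big)^2+\delta_A\delta_B\sin^2t>0.$$
Since $\Phi$ is affine in each of $\mu,\nu$, it is positive on the whole rectangle. When $\sin t=0$, we have $\operatorname{Re}(g_A\bar g_B)\ge(1-\rho_A)(1-\rho_B)$. By compactness, there are $\epsilon,c_0>0$ such that $m=m_0+\epsilon$ satisfies
$$\operatorname{Re}(mg_A\bar g_B)\ge c_0\quad\text{for all }t,\mu,\nu. \tag{8}$$
In particular, $|g_B|$ is bounded away from zero.

Secondly, let $e,f$ be square-summable sequences satisfying (4). For each $i$, the sequences $u_i^s$ and $v_i^s$ are similarly ordered. Apply the rearrangement inequality to a cyclic shift of $\{0,\dots,T\}$ and let $T\to\infty$. This gives
$$\sum_s(u^{s\pm2})^Tv^s\le\sum_s(u^s)^Tv^s,$$
and the right side is nonnegative. Because $|\omega|\le1$, the function $m$ is a nonnegative combination of $1$ and $1-\exp(\pm2\mathrm it)$. With $\hat u(t)=\sum_su^s\exp(\mathrm ist)$, Parseval's identity yields
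$$\int_0^{2\pi}\operatorname{Re}(m\,\hat u^*\hat v)\,dt\ge0. \tag{9}$$
In a common orthonormal eigenbasis of $J_A,J_B$, with eigenvalues $\mu,\nu$, each coordinate of (4) becomes
$$\alpha_Ag_A\hat u+\alpha_Bg_B\hat v=\exp(-\mathrm it)\hat f.$$
Eliminating $\hat v$ from (9) and using (8) gives $\|u\|_{\ell^2}^2\le C_1\|u\|_{\ell^2}\|f\|_{\ell^2}$. The last displayed equation then bounds $v$ too. Hence
$$\|e\|_{\ell^2}\le C\|f\|_{\ell^2}, \tag{10}$$
where $C$ depends only on $\alpha_A,\alpha_B,\rho_A,\rho_B$.

Lastly, we show that $e$ is square-summable whenever $f$ is. Keep $x^*$ fixed and replace $J_A,J_B$ in (4) by $\theta J_A,\theta J_B$, with $0\le\theta\le1$. Write the resulting recursion as $F_\theta(e)=f$. Estimate (10) holds with the same $C$ for every $\theta$. Call $\theta$ good if $f\in\ell^2$ implies $e\in\ell^2$. The value $0$ is good because $|1-\alpha_A|,|1-\alpha_B|<1$.

Let $\|\cdot\|_T$ be the $\ell^2$-norm over $0\le s\le T$. If $\theta$ is good, truncating the input after time $T$ shows that $\|e\|_T\le C\|F_\theta(e)\|_T$ for every sequence $e$. Thus $F_{\theta'}(e)=f$ implies
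$$\|e\|_T\le C\|f\|_T+4C|\theta-\theta'|\,\|e\|_T.$$
So $\theta'$ is good if $|\theta-\theta'|\le1/(8C)$, and finitely many steps reach $\theta=1$.

By Lemma 3.1, $V(x^{(0)}):=\sum_k\|x^{(k)}-x^*\|^2\le25C^2E_0^2$ for every initial vector. Therefore
$$V(x^{(1)})=V(x^{(0)})-E_0^2\le\Big(1-\frac1{25C^2}\Big)V(x^{(0)}),$$
which gives linear convergence. ■

We turn to the optimal parameters. Let $\mathcal R(\alpha_A,\alpha_B)$ be the supremum of $\limsup_k\|x^{(k)}-x^*\|^{1/k}$ for Algorithm 2.1, taken over all consistently ordered pairs in $\mathcal K(\rho_A,\rho_B)$, all $q$ and all $x^{(0)}$. With $\kappa_i=(1+\rho_i)/(1-\rho_i)$, define
$$\alpha_A^*=\frac{2\sqrt{1-\rho_B^2}}{\sqrt{1-\rho_A^2}+\sqrt{1-\rho_B^2}},\qquad \alpha_B^*=2-\alpha_A^*,\qquad \sigma=\frac{\sqrt{\kappa_A\kappa_B}-1}{\sqrt{\kappa_A\kappa_B}+1}. \tag{11}$$
Write $\rho_A=\tanh a$ and $\rho_B=\tanh b$. Then $\sigma=\tanh\frac{a+b}2$ and $\alpha_A^*=2\cosh a/(\cosh a+\cosh b)$. With $\eta=\tanh\frac{a-b}2$, the addition formulas give
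$$\alpha_A^*=1+\sigma\eta,\quad \alpha_B^*=1-\sigma\eta,\quad \alpha_A^*\rho_A=\sigma+\eta,\quad \alpha_B^*\rho_B=\sigma-\eta. \tag{12}$$

**Theorem 3.2** *Let $(A,B)\in\mathcal K(\rho_A,\rho_B)$, and use the parameters (11). Let $q$, $x^{(0)}$ and $\bar\sigma\in(\sigma,1]$ be arbitrary.*

*(1) If the pair is consistently ordered, Algorithm 2.1 satisfies*
$$\|x^{(k)}-x^*\|\le\frac{3\,\bar\sigma^{\,2k-\ell}}{(1-\sigma/\bar\sigma)^2}\,\|x^{(0)}-x^*\|.$$

*(2) Without any ordering assumption, Algorithm 2.2 satisfies*
$$\|x^{(k)}-x^*\|\le\frac{4\,\bar\sigma^{\,k}}{(1-\sigma/\bar\sigma)^2}\,\|x^{(0)}-x^*\|.$$

*(3) If $\rho_A\rho_B>0$, then $\mathcal R(\alpha_A^*,\alpha_B^*)=\sigma^2$, and $\mathcal R>\sigma^2$ at every other point of $(0,2)^2$. This remains true if only commuting pairs are admitted.*

**Proof:** Put
$$P=\tfrac12(\alpha_A^*J_A+\alpha_B^*J_B),\qquad Q=\tfrac12(\alpha_A^*J_A-\alpha_B^*J_B),\qquad d^s=u^s-v^s.$$
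Then $\|P\|\le\sigma$ and $\|d^s\|\le\|e^s\|$. For the formal power series $e(\zeta)=\sum_se^s\zeta^s$, and likewise $d(\zeta)$ and $f(\zeta)$, recursion (4) reads
$$e(\zeta)=\zeta G(\zeta)d(\zeta)+(I-\zeta P)^{-1}f(\zeta),\qquad G(\zeta)=(I-\zeta P)^{-1}(Q-\sigma\eta\zeta I). \tag{13}$$

We claim that $\|G(\zeta)\|\le\sigma$ for $|\zeta|<1/\sigma$. On the circle $|\zeta|=1/\sigma$, put $c=\sigma\operatorname{Re}\zeta$ and
$$\begin{aligned}\Delta(c)&=\sigma^2(I-\zeta P)(I-\bar\zeta P)-(Q-\sigma\eta\zeta I)(Q-\sigma\eta\bar\zeta I)\\&=(\sigma^2-\eta^2)I+P^2-Q^2-2c(\sigma P-\eta Q).\end{aligned}$$
By (12), the matrix $\Delta(\pm1)=(\sigma I\mp P)^2-(\eta I\mp Q)^2$ is the symmetric part of
$$\alpha_A^*\alpha_B^*(\rho_AI\mp J_A)(\rho_BI\mp J_B).$$
It is positive semidefinite by (3). Since $\Delta$ is affine in $c$, the same holds for all $c\in[-1,1]$. Hence $\|G\|\le\sigma$ on the circle, except possibly at $\pm1/\sigma$, where $I-\zeta P$ may be singular. As $G$ is rational, this bound excludes poles at those two points. There are no poles inside the circle, so the maximum principle proves the claim.

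Let $r=1/\bar\sigma$ and $\|e\|_{r,T}^2=\sum_{s\le T}r^{2s}\|e^s\|^2$. Truncating $d$ after degree $T$ does not change the coefficients of (13) up to that degree. Parseval's identity on $|\zeta|=r$ therefore gives
$$\|e\|_{r,T}\le r\sigma\|e\|_{r,T}+\frac{\|f\|_{r,\infty}}{1-r\sigma}.$$
Thus $\|e\|_{r,\infty}\le(1-r\sigma)^{-2}\|f\|_{r,\infty}$. Since $r\ge1$, Lemma 3.1 bounds $\|f\|_{r,\infty}$ by $3r^\ell E_0$ for Algorithm 2.1 and by $4rE_0$ for Algorithm 2.2. In these two cases, $\|e\|_{r,\infty}$ is at least $r^{2k}\|x^{(k)}-x^*\|$ and $r^{k+1}\|x^{(k)}-x^*\|$, respectively. This proves (1) and (2).

For (3), part (1) gives $\mathcal R(\alpha_A^*,\alpha_B^*)\le\sigma^2$. Equality holds because $p_A(\sigma^2)=0$ for these parameters and $\theta=1$.

Now suppose that $\mathcal R(\alpha_A,\alpha_B)\le\sigma^2$. Then all roots of the polynomials (6) at $\theta=1$ have modulus at most $\sigma^2$. Indeed, at $\theta=0$ the roots lie in the open unit disc. A larger root at $\theta=1$ would therefore give, by continuity, a test pair (5) whose local iteration has spectral radius in $(\sigma^2,1)$. A suitable small initial error would stay in the linear region and attain this rate.

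Taking products of the roots gives $|\alpha_i-1|\le\sigma^2$. The inequality $p_i(\sigma^2)\ge0$ then becomes
$$\alpha_i(1-\rho_i\sigma)\ge1-\sigma^2\qquad(i=A,B).$$
By (12), equality holds for $\alpha_i^*$, so $\alpha_i\ge\alpha_i^*$. Finally, $p(-\sigma^2)\ge0$ gives
$$\begin{aligned}\sigma^2\alpha_A\alpha_B\rho_A\rho_B&\le(\sigma^2+1-\alpha_A)(\sigma^2+1-\alpha_B)\\&\le(\sigma^2-\sigma\eta)(\sigma^2+\sigma\eta)=\sigma^2\alpha_A^*\alpha_B^*\rho_A\rho_B.\end{aligned}$$
This forces $(\alpha_A,\alpha_B)=(\alpha_A^*,\alpha_B^*)$. ■

**Remark 3.1** For $B=I$ and $\rho_B=0$, we recover Young's parameter $\alpha_A^*=2/(1+\sqrt{1-\rho_A^2})$ and his factor $\sigma^2=\alpha_A^*-1$. The estimate is global and needs no nondegeneracy of the solution. For $\rho_A=\rho_B$, the optimal method is Gauss–Seidel. In general, the choice $\bar\sigma=\sqrt\sigma$ shows that $O(\ell+\sqrt{\kappa_A\kappa_B}\log(2\kappa_A\kappa_B/\varepsilon))$ sweeps reduce the error by a factor $\varepsilon$.

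We next show that further parameters, memory and adaptivity cannot improve $\sigma$. In one *round*, a method chooses two vectors and receives their products with $A$ and $B$. A step of Algorithm 2.2 takes one round. A red-black sweep takes two, both for Algorithm 2.1 and for the modulus-based AOR method of [10].

**Theorem 3.3** *Consider a deterministic method that knows $\rho_A,\rho_B,q$ and an initial pair $(z^0,w^0)$, and that accesses $A,B$ only through $N$ rounds. For some $n$, there are a commuting red-black pair in $\mathcal K(\rho_A,\rho_B)$, a vector $q$ and a complementary initial pair for which its output satisfies*
$$\|(z,w)-(z^*,w^*)\|\ge\tfrac12\sigma^{N+1}\|(z^0,w^0)-(z^*,w^*)\|.$$

**Proof:** Fix a large $M>2N+1$. Split the indices into a red half followed by a black half, and split each half equally into a $z$-block and a $w$-block. We shall choose orthonormal vectors $p_j,r_j$, $0\le j\le M$, each with coordinate sum zero. The vector $p_j$ is supported in a $z$-block and $r_j$ in a $w$-block. These blocks are red for even $j$ and black for odd $j$. Put $h_j^\pm=(p_j\pm r_j)/\sqrt2$ and
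$$S=\sum_{j=0}^{M-1}\big(h_{j+1}^-(h_j^+)^T+h_j^+(h_{j+1}^-)^T\big),\qquad A=I-\rho_AS,\quad B=I+\rho_BS.$$
The matrix $S$ is symmetric, has norm 1, and joins only indices of different colours. So the pair has the required form.

Let $z^0$ and $w^0$ be $2/(1-\sigma)$ times the indicator vectors of the $z$-blocks and the $w$-blocks, respectively. Then $Sz^0=Sw^0=0$, and
$$z^*=z^0+\alpha_A^*\sum_{j=0}^M\sigma^jp_j,\qquad w^*=w^0+\alpha_B^*\sum_{j=0}^M\sigma^jr_j$$
form a complementary pair. By (12),
$$\alpha_A^*p_j-\alpha_B^*r_j=\sqrt2(h_j^-+\sigma\eta h_j^+),\qquad \alpha_A^*\rho_Ap_j+\alpha_B^*\rho_Br_j=\sqrt2(\sigma h_j^++\eta h_j^-).$$
The sums telescope, and we obtain
$$q:=Az^*-Bw^*=z^0-w^0+\sqrt2\,(h_0^-+\eta\sigma^{M+1}h_M^+).$$
Thus $q$ is fixed once the vectors with indices $0$ and $M$ have been chosen.

In round $i$, choose the vectors with indices $i$ and $M-i$ orthogonal to all queries made so far, including the current ones. All later vectors will also be chosen orthogonal to these queries. The product of $S$ with a current query then involves only vectors already chosen, so the answer is consistent with the final matrix.

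After round $N$, choose the remaining vectors orthogonal to all queries and to both output vectors. Each choice imposes at most $M+2N+3$ linear conditions within its block, so it is possible if the blocks are large enough. Projecting the error onto these remaining vectors shows that the squared relative error is at least
$$\sum_{j=N+1}^{M-N-1}\sigma^{2j}\Big/\sum_{j=0}^M\sigma^{2j}.$$
This tends to $\sigma^{2N+2}$ as $M\to\infty$. ■

The geometric mean also governs diagonally dominant pairs, which need not satisfy (3). We now allow arbitrary positive diagonals and measure the error by
$$\|D_A(z-z^*)\|_1+\|D_B(w-w^*)\|_1.$$
Call a method *local* if it builds its vectors from $q$ and the initial pair by products with $A,B$, by linear combinations, and by componentwise maps that fix zero. Its coefficients may be chosen adaptively.

**Theorem 3.4** *Consider symmetric matrices $A,B$ with positive diagonals such that*
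$$\|I-AD_A^{-1}\|_1\le\rho_A<1,\qquad \|I-BD_B^{-1}\|_1\le\rho_B<1.$$
*Let $\chi$ be the largest ratio of two diagonal entries of the same matrix.*

*(1) Problem (1) has a unique solution. From any complementary pair, a local method reduces the error by a factor $\varepsilon\in(0,1)$ in*
$$O\big(\sqrt{\kappa_A\kappa_B}\,\log(2n\chi\kappa_A\kappa_B)\,\log(2\kappa_A\kappa_B/\varepsilon)\big)$$
*rounds.*

*(2) If $\rho_A,\rho_B\ge1/2$, then for every $N$ there is such a problem, with tridiagonal matrices and $\chi\le2$, on which every local method started at zero has relative error at least $\frac1{15}\exp(-8N/\sqrt{\kappa_A\kappa_B})$ after $N$ rounds.*

**Proof:** Exchanging $(A,z)$ with $(B,w)$ and changing the sign of $q$ if necessary, assume $\rho_A\ge\rho_B$. Put $\epsilon_i=1-\rho_i$ and $\tau=\epsilon_A/\epsilon_B\le1$.

(1) Rename $D_Az,D_Bw$ as $z,w$, and put $J_A=I-AD_A^{-1}$ and $J_B=I-BD_B^{-1}$. Let $\Psi(z,w)$ be the complementary pair $(z',w')$ satisfying
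$$\big((1+\tau)I-J_A\big)z'-w'=q+\tau z-J_Bw. \tag{14}$$
The scaling of Section 2 with $W=D_A^{-1/2}$ puts this LCP in $\mathcal K(1/(1+\tau),0)$. So $\Psi$ is well defined, and its fixed points are exactly the solutions of (1).

For two complementary pairs, the differences $\delta z$ and $-\delta w$ never have opposite signs in any component. Subtract two copies of (14) and take the inner product with $\operatorname{sign}(\delta z'-\delta w')$. This gives
$$(\tau+\epsilon_A)\|\delta z'\|_1+\|\delta w'\|_1\le\tau\|\delta z\|_1+\rho_B\|\delta w\|_1.$$
Hence $\Psi$ is a contraction with factor $1/(1+\epsilon_B)$ in the metric $(\tau+\epsilon_A)\|\delta z\|_1+\|\delta w\|_1$. The complementary pairs form a closed set, so the solution exists and is unique.

Approximate $\Psi(z,w)$ by Algorithm 2.2, started at $(z,w)$, with the optimal parameters for (14). These parameters lie in $[\sqrt\tau/2,2]$. Thus the metric above and the norm in Theorem 3.2 are equivalent up to factors polynomial in $n,\chi,1/\tau$. The product of the two condition bounds for (14) is $(2+\tau)/\tau$. By Theorem 3.2(2), therefore, $O(\tau^{-1/2}\log(2n\chi/\epsilon_A))$ rounds reduce the distance to $\Psi(z,w)$ by the factor $\epsilon_B/8$.

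That distance is initially at most twice the distance from $(z,w)$ to the solution. Each inexact step therefore multiplies the distance to the solution by at most
$$\frac1{1+\epsilon_B}+\frac{\epsilon_B}4\le1-\frac{\epsilon_B}4.$$
It suffices to take $O(\epsilon_B^{-1}\log(2/(\tau\varepsilon)))$ such steps. The bound follows from $\epsilon_B^{-1}\tau^{-1/2}\le\sqrt{\kappa_A\kappa_B}$.

(2) Let $p=\lfloor\tau^{-1/2}\rfloor$, and divide the indices into many consecutive segments of length $p+1$. Let $A$ be block diagonal with identical symmetric tridiagonal blocks. Each block has diagonal $(\frac12,1,\dots,1)$. Its superdiagonal entries are $-\rho_A/2$, except that the last one is $+\rho_A/2$. Let $B$ have unit diagonal, with symmetric entries $\rho_B$ joining the end of each segment to the start of the next. These matrices satisfy the hypotheses. Take $q=(1,0,\dots,0)^T$.

Define $\varphi>0$ by $\cosh\varphi=1/\rho_A$. On the first segment, put
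$$z_j^*=\frac{2\sinh((p+1-j)\varphi)}{\rho_A\sinh\varphi\,\cosh(p\varphi)}\quad(1\le j\le p),\qquad w_{p+1}^*=\frac1{\cosh(p\varphi)},$$
and set the other entries to zero. On each later segment, multiply the preceding one by $\xi=\rho_B/\cosh(p\varphi)$. Substitution shows that this is the solution.

We have $\varphi^2/2\le1/\rho_A-1\le2\epsilon_A$ and $\log(1/\rho_B)\le2\epsilon_B$. Consequently,
$$\log(1/\xi)\le2\epsilon_B+p^2\varphi^2/2\le4\epsilon_B\le2.$$
After $N$ rounds, the output of a local method vanishes beyond index $N+1$. If there are enough segments, its relative error is at least
$$\tfrac12\xi^{\lceil(N+1)/(p+1)\rceil}\ge\tfrac12\xi^{1+N/(p+1)}\ge\tfrac1{15}\exp(-4N\sqrt{\epsilon_A\epsilon_B}).$$
Since $\epsilon_i\le2/\kappa_i$, the proof is complete. ■

**Remark 3.2** The lower bounds concern whole classes of problems. A particular pair or right-hand side may admit better parameters. No lower bound is claimed under the additional entrywise domination and sign conditions of [8, 10], or for solvers that work directly with the matrix entries, such as elimination or multigrid.

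## 4 Numerical Examples

We evaluate (11) for the first two test problems of [10], taken from [8], with zero diagonal shifts. The numbers below are values of the formulas, not measured iteration counts. Let $n=m^2$, $h=1/(m+1)$ and $T=\operatorname{tridiag}(1,0,1)\in\mathbb R^{m\times m}$.

**Example 4.1** The symmetric problem has
$$J_A=\tfrac14(I\otimes T+T\otimes I),\qquad J_B=\tfrac14I\otimes T.$$
These matrices commute, their norms are $\rho_A=\cos\pi h$ and $\rho_B=\frac12\cos\pi h$, and the natural ordering is consistent with $\ell=2m-2$. By Theorem 3.2, $O(m\log(m/\varepsilon))$ sweeps suffice for every $q$. In contrast, when $z^*>0$, the choice $\alpha_A=\alpha_B=1$ ends as linear Gauss–Seidel, with factor $\rho_A^2=1-O(m^{-2})$.

Table 1: Optimal parameters and asymptotic sweeps per decimal digit

| $m$ | 64 | 256 | 1024 |
|---|---|---|---|
| $\alpha_A^*$ | 1.8944 | 1.9722 | 1.9929 |
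| $\alpha_B^*$ | 0.1056 | 0.0278 | 0.0071 |
| $\sigma^2$ | 0.9457 | 0.9860 | 0.9965 |
| Sweeps at factor $\sigma^2$ | 41 | 163 | 651 |
| Sweeps at factor $\rho_A^2$ | 985 | $1.54\times10^4$ | $2.45\times10^5$ |

The small iteration counts reported in [10] concern one right-hand side, whose solution alternates between zero and positive entries. They are not worst-case counts, and (11) need not be the best choice for that right-hand side.

**Example 4.2** The nonsymmetric problem has $\operatorname{tridiag}(1.5,0,0.5)$ in place of $T$. Scaling by $W=\operatorname{diag}(3^{-(i+j)/2})$, where $(i,j)$ is the grid position, turns this matrix into $\frac{\sqrt3}2T$. So Theorem 3.2 applies in the norm $\|Wx\|$, with $\rho_A=\sqrt3/2$ and $\rho_B=\sqrt3/4$ for every $m$. It gives
$$\alpha_A^*\approx1.286,\qquad\alpha_B^*\approx0.714,\qquad\sigma^2\approx0.506,$$
whereas the linear Gauss–Seidel factor tends to $0.75$.

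## 5 Conclusion

For consistently ordered pairs in $\mathcal K(\rho_A,\rho_B)$ with $\rho_A\rho_B>0$, formula (11) gives the unique worst-case optimal AMSOR parameters. In red-black ordering, their factor is also optimal among all deterministic methods based on matrix-vector products. Up to logarithms, the same cost $\sqrt{\kappa_A\kappa_B}$ suffices for symmetric strictly diagonally dominant pairs with positive diagonals.

For commuting pairs, (7) is the exact convergence domain under the side condition of Theorem 3.1. We have not determined the domain when that side condition fails. It also remains open whether the dimension-dependent logarithm in Theorem 3.4 can be removed.
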